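# ADAPTIVE CONTROL FOR DISCRETE-TIME MARKOV PROCESSES WITH UNBOUNDED COSTS AND UNOBSERVED DISTURBANCES: DISCOUNTED CRITERION

Claude

*Autonomous unpublished manuscript*

We consider processes $x_{t+1}=F(x_t,a_t,\xi_t)$ on Borel spaces, with known measurable dynamics and a known cost dominated by a weight function $W$. The i.i.d. disturbances $\xi_t$ have an unknown density and are **not observed**. We construct one randomized, universally measurable policy that is asymptotically discount optimal for every density under which some power $W^p$, $p>1$, satisfies a drift inequality. For a known class of smooth densities with known drift constants, a second policy attains the best order of the time-averaged discrepancy in the worst case over models, apart from a logarithmic factor at one value of $p$.

## 1. INTRODUCTION

Let a controlled process evolve according to

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\ldots,\tag{1.1}$$

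where the $\xi_t$ are i.i.d. vectors in $\Re^k$ with an unknown density $\rho$. Gordienko and Minjárez-Sosa [6, Theorem 5.6] obtained policies that are asymptotically discount optimal in the sense of Schäl [17], for costs dominated by a function $W$. Besides a drift inequality for $W^p$, they assume that:

1. the disturbances are observed;
2. $\rho$ is smooth in $L_q$ and has a known majorant;
3. this majorant and the one-step growth of $W$ satisfy a joint integrability condition;
4. the constants in the drift inequality are known.

Our main result, Theorem 5.3, gives an asymptotically discount optimal policy under none of these four hypotheses. The first is the hardest to remove. Without it, $\rho$ need not be identifiable, the information received depends on the actions, and informative states may occur arbitrarily rarely. Unlike the policies of [6], ours is randomized. Examples show that neither randomization nor the existence of a density can be omitted.

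Our second result, Theorem 6.3, concerns a known class of densities of smoothness $k\sigma$ with known drift constants. In the worst case over models, the best mean discrepancy over $T$ steps has order $T^{-\kappa}$, where

$$\kappa=\min\{\kappa_1,\kappa_2\},\qquad \kappa_1=\frac{\sigma}{2\sigma+2},\qquad \kappa_2=\Big(1-\frac1p\Big)\frac{\sigma}{\sigma+2}.\tag{1.2}$$

The lower bound is proved for densities on a cube. At $p=2+2/\sigma$ the upper bound has an extra logarithm.

Later work on estimating the disturbance law, such as [8, 16, 24], uses samples of the disturbances. When samples are unavailable, one established approach is minimax control [5], which does not aim at optimality under the true law. In reinforcement learning, asymptotic optimality without ergodicity is known for countable classes of environments with bounded rewards [3, 13, 14]. It is also known, with a prescribed probability and under additional conditions, for compact classes [19]. The class considered here need be neither countable nor compact.

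The work closest to Theorem 6.3 is that of Wan, Sinclair, Shah and Wainwright [21]. They determine, up to logarithms, the minimax regret of finite episodic models with unobserved, finitely valued disturbances, using the theory of linear mixture models [1, 23]. We treat an infinite-dimensional class with unbounded costs and no resets. In contrast to nonparametric results such as [9], we need no smoothness in the state or the action.

Sections 2 and 3 contain the model and the assumptions. Section 4 introduces the tests that replace density estimation. The optimality theorem is proved in Section 5 and the rate in Section 6. Section 7 gives examples, and two auxiliary lemmas are placed in the Appendix.

## 2. MARKOV CONTROL PROCESSES

The state space $X$ and the action space $A$ are Borel spaces. The sets $A(x)$ of admissible actions are nonempty, and $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel. The functions $F:\mathbb K\times\Re^k\to X$ and $c:\mathbb K\to[0,\infty)$ are Borel and known. The discount factor is $\alpha\in(0,1)$. For a density $\mu$ put

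$$Q_\mu u(x,a):=\int_{\Re^k}u[F(x,a,s)]\,\mu(s)\,ds .$$

Let $U_0,U_1,\ldots$ be independent uniform variables, independent of the disturbances. A *policy* $\pi$ is a sequence of universally measurable rules

$$a_t=\pi_t(x_0,U_0,\ldots,x_t,U_t)\in A(x_t).$$

In particular, a policy has no access to the disturbances. It is *deterministic* if it ignores the $U_t$.

Write $h_t=(x_0,a_0,\ldots,a_{t-1},x_t)$, and let $\mathcal F_t$ be the completed $\sigma$-field generated by $U_0,\ldots,U_t,\xi_0,\ldots,\xi_{t-1}$. Expectation under the true density $\rho$ with $x_0=x$ is denoted by $E_x^\pi$, or simply $E$. Thus $E[u(x_{t+1})\mid\mathcal F_t]=Q_\rho u(x_t,a_t)$.

Let $V_\mu(x)$ be the infimum over policies of the expected value of $\sum_t\alpha^tc(x_t,a_t)$ when the density is $\mu$. When $V_\mu$ is finite, the *discrepancy function* is

$$\Phi_\mu(x,a):=c(x,a)+\alpha Q_\mu V_\mu(x,a)-V_\mu(x).$$

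## 3. ASSUMPTIONS AND PRELIMINARY RESULTS

**Assumption 3.1.**

a) A Borel function $W:X\to[1,\infty)$ is known such that $c(x,a)\le W(x)$ on $\mathbb K$.

b) For some $p>1$, $\beta\in(0,1)$ and $b\ge1$, not necessarily known,

$$Q_\rho W^p(x,a)\le\beta W^p(x)+b,\qquad (x,a)\in\mathbb K.\tag{3.1}$$

These are Assumption 3.1(c) and inequality (3.2) of [6].

Let $D(p,\beta,b)$ be the set of densities satisfying (3.1), and let $D$ be the union of all these sets. Put $\|u\|_W=\sup_X|u|/W$, and fix

$$\theta:=(1-\alpha)/4,\qquad\gamma:=\alpha(1+2\theta)<1 .$$

We use the following standard facts from [2, Chapters 7 and 9].

**Proposition 3.2.** The function $V_\mu$ is lower semianalytic and satisfies $V_\mu(x)=\inf_{A(x)}\{c+\alpha Q_\mu V_\mu\}$. If it is finite, then for every $\delta>0$ there is a universally measurable selector $f(x)\in A(x)$ with $\Phi_\mu(x,f(x))\le\delta$ on $X$. Universal measurability is preserved by composition and by integration against Borel kernels.

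**Lemma 3.3.** Let Assumption 3.1(a) hold and let $\mu,\nu\in D(p,\beta,b)$. With a constant $C=C(\alpha,p,\beta,b)$:

a) under $\mu$ and any policy, $EW^p(x_t)\le W^p(x_0)+b/(1-\beta)$;

b) both $u=W+b/\theta$ and $u=W^p+b/\theta$ satisfy $Q_\mu u\le(1+\theta)u$, and moreover $0\le V_\mu\le CW$ and $0\le\Phi_\mu\le CW$;

c) for every universally measurable $u$ with $\|u\|_W<\infty$,

$$|Q_\mu u-Q_\nu u|\le C\|u\|_W\|\mu-\nu\|_1^{1-1/p}\,W,$$

and

$$|V_\mu-V_\nu|+|\Phi_\mu-\Phi_\nu|\le C\|\mu-\nu\|_1^{1-1/p}\,W .$$

**Proof.** Part a) follows by iterating (3.1).

b) Jensen's inequality gives $Q_\mu W\le W+b$. Hence, for both choices of $u$, we have $Q_\mu u\le u+b\le(1+\theta)u$. With $\overline W=W+b/\theta$ it follows that $V_\mu\le\overline W/(1-\gamma)$. The bounds on $\Phi_\mu$ follow from this and Proposition 3.2.

c) By Hölder's inequality,

$$\int W[F(x,a,s)]\,|\mu-\nu|(s)\,ds\le(Q_\mu W^p+Q_\nu W^p)^{1/p}\,\|\mu-\nu\|_1^{1-1/p},$$

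which proves the first bound. The two optimality equations then give

$$\|V_\mu-V_\nu\|_{\overline W}\le C\|\mu-\nu\|_1^{1-1/p}+\gamma\|V_\mu-V_\nu\|_{\overline W}.$$

This bounds $V_\mu-V_\nu$, and therefore $\Phi_\mu-\Phi_\nu$. □

For $b\in\mathbb N$ let $D_b:=D(1+1/b,\;b/(b+1),\;b)$. If $1\le p'\le p$, then (3.1) implies $Q_\rho W^{p'}\le\beta^{1/p}W^{p'}+b$. Therefore $D=\bigcup_bD_b$.

Each $D_b$ is separable in $L_1$. Listing countable dense subsets with infinitely many repetitions, we obtain pairs $(\mu_j,b_j)$, $j\in\mathbb N$, with $\mu_j\in D_{b_j}$ and the following property:

$$\text{if }\mu\in D_b,\text{ then along some sequence }j\to\infty\text{ we have }b_j=b\text{ and }\|\mu_j-\mu\|_1\to0.\tag{3.2}$$

Write $Q_j,V_j,\Phi_j$ for the objects associated with $\mu_j$. Choose selectors $f_j$ with $\Phi_j(x,f_j(x))\le1/j$, and put $A'(x):=\{f_j(x):j\in\mathbb N\}$. By (3.2) and Lemma 3.3(c),

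$$\inf_{a\in A'(x)}\Phi_\mu(x,a)=0,\qquad x\in X,\ \mu\in D.\tag{3.3}$$

## 4. DENSITY TESTING

Since $\rho$ may be unidentifiable, we look only for densities that predict well along the realized trajectory. We test predictions on countably many subsequences, as in Dawid's calibration [4], and retain the first hypothesis not yet refuted, as in [13].

Let $\mathcal U$ be the smallest family that contains $1,W,V_1,V_2,\ldots$ and is closed under rational linear combinations and absolute values. Put

$$\mathcal G:=\{(Q_iu-Q_jv)/W:\ i,j\in\mathbb N,\ u,v\in\mathcal U\}.$$

This is a countable family of bounded functions on $\mathbb K$.

Let $\overline{\mathcal U}$ be the closure of $\mathcal U$ in $\|\cdot\|_W$, and let $\overline{\mathcal G}$ be the uniform closure of $\mathcal G$. Then $\overline{\mathcal U}$ is a linear space closed under absolute values. By (3.2) and Lemma 3.3,

$$V_\rho\in\overline{\mathcal U},\qquad \pm(Q_\rho u-Q_jv)/W\in\overline{\mathcal G}\quad\text{for }u,v\in\overline{\mathcal U},\ j\in\mathbb N.\tag{4.1}$$

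Enumerate the sets $\{g>r\}$, with $g\in\mathcal G$ and $r$ rational, as $K_1,K_2,\ldots$. Define the observable quantities

$$N_n(t):=\sum_{\tau<t}1_{K_n}(x_\tau,a_\tau),\qquad 
S_t(j,n,u):=\sum_{\tau<t}1_{K_n}(x_\tau,a_\tau)\,\frac{u(x_{\tau+1})-Q_ju(x_\tau,a_\tau)}{W(x_\tau)},$$

and the tolerances

$$\varepsilon_{j,m}:=\frac{\theta(1-\gamma)}{8mb_j},\qquad j,m\in\mathbb N .$$

**Definition 4.1.** An index $j$ is *$m$-rejected at time $t$* if $j\le t$ and

$$|S_\tau(j,n,u)|>\varepsilon_{j,m}\,\big(N_n(\tau)+2^{j+n}\big)$$

for some $\tau,n\le t$ and some $u\in\{V_j,W\}$. The least index that is not $m$-rejected at time $t$ is denoted by $J_t(m)$.

Rejection is permanent, so $J_t(m)$ is nondecreasing in $t$.

**Proposition 4.2.** Under Assumption 3.1 and any policy, the following holds almost surely for every $m$. The sequence $J_t(m)$ is eventually equal to a finite index $j=J(m)$, and

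$$\limsup_{t\to\infty}\frac{|Q_\rho u-Q_ju|(x_t,a_t)}{W(x_t)}\le\varepsilon_{j,m},\qquad u\in\{V_j,W\}.\tag{4.2}$$

**Proof.** Choose $b$ with $\rho\in D_b$, and let $p=1+1/b\le2$. For fixed $j,n,u$ put $g=(Q_\rho u-Q_ju)/W$. Then

$$S_t(j,n,u)=M_t+\sum_{\tau<t}(1_{K_n}g)(x_\tau,a_\tau),\qquad M_t=\sum_{\tau<t}1_{K_n}(x_\tau,a_\tau)\zeta_\tau,\tag{4.3}$$

where $\zeta_\tau=[u(x_{\tau+1})-Q_\rho u(x_\tau,a_\tau)]/W(x_\tau)$. These are martingale differences with

$$E[|\zeta_\tau|^p\mid\mathcal F_\tau]\le2^p(1+b)\|u\|_W^p .$$

Fix $m$ and let $j\to\infty$ along the sequence given by (3.2) for $\rho$. Along it, $\varepsilon=\varepsilon_{j,m}$ is constant and $\|V_j\|_W$ is bounded. By Lemma 3.3(c), eventually $\sup|g|\le\varepsilon/2$ for both choices of $u$. Such a $j$ can be rejected only if

$$|M_t|>\tfrac{\varepsilon}{2}\big(N_n(t)+2^{j+n}\big)$$

for some $t,n,u$. By Lemma A of the Appendix, this has probability at most $C\sum_n2^{-(j+n)(p-1)}$, with $C$ independent of $j$. The bound tends to zero. Hence almost surely some index is never $m$-rejected, and $J_t(m)$ stabilizes.

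Lemma A also shows that, almost surely and for all $j,n,u$ simultaneously, $M_t/N_n(t)\to0$ whenever $N_n(t)\to\infty$. On this event, suppose that (4.2) fails for some $j$ and $u$. The two signs are treated alike, so assume $\limsup_t g(x_t,a_t)>\varepsilon_{j,m}$. Choose $\eta>0$ and a rational $r$ with

$$\varepsilon_{j,m}+2\eta<r<\limsup_tg(x_t,a_t)-\eta .$$

By (4.1) there is $g'\in\mathcal G$ with $\sup|g-g'|<\eta$. The set $K_n=\{g'>r\}$ is visited infinitely often, and $g>\varepsilon_{j,m}+\eta$ on it. Now (4.3) gives

$$\liminf_tS_t(j,n,u)/N_n(t)\ge\varepsilon_{j,m}+\eta .$$

So $j$ is eventually $m$-rejected, and $j\ne J(m)$. □

## 5. ADAPTIVE POLICY

**Definition 5.1** ([17])**.** A policy $\pi$ is *asymptotically discount optimal* for $\rho$ if $E_x^\pi\Phi_\rho(x_t,a_t)\to0$ for every $x\in X$.

Let $B_n$ be the set of states $x$ such that $(x,f_j(x))\in K_n$ for some $j$. For $x\in B_n$ let $\bar f_n(x)=f_j(x)$, with the least such $j$. Put

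$$q_{n,t}:=\frac{2^{-n}}{\#\{\tau\le t:x_\tau\in B_n\}}\quad\text{if }x_t\in B_n,\qquad q_{n,t}:=0\quad\text{otherwise}.$$

Let $q_t:=\sum_nq_{n,t}\le1$. On every trajectory $q_{n,t}\to0$ for each $n$, so $q_t\to0$ by dominated convergence.

**Definition 5.2.** Let $m_t$ be the largest $m\in\{0,\ldots,t\}$ for which some $a\in A'(x_t)$ satisfies

$$\Phi_{J_t(i)}(x_t,a)\le2W(x_t)/i,\qquad i=1,\ldots,m.\tag{5.1}$$

Let $a_t^\circ$ be the first of $f_1(x_t),f_2(x_t),\ldots$ that satisfies (5.1) with $m=m_t$. Using $U_t$, the policy $\pi^*$ chooses $\bar f_n(x_t)$ with probability $q_{n,t}$, $n\in\mathbb N$, and $a_t^\circ$ with probability $1-q_t$.

Exploration with probability inverse to a visit count is familiar in finite models [18]. The choice of $m_t$ is a version of Lepski's rule [15]. Only countable operations are involved, so $\pi^*$ is universally measurable. It is Borel whenever the $V_j$ and $f_j$ are Borel. It does not depend on $\rho$, $p$, $\beta$ or $b$.

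**Theorem 5.3.** Let Assumption 3.1(a) hold. The policy $\pi^*$, which does not observe the disturbances, is asymptotically discount optimal for every $\rho\in D$. Moreover, for every such $\rho$ and every initial state,

$$\frac{E_x^{\pi^*}[\Phi_\rho(x_t,a_t)\mid h_t]}{W(x_t)}\to0\qquad\text{almost surely.}\tag{5.2}$$

Two lemmas are needed. In both, Assumption 3.1 holds and the policy is $\pi^*$. For a bounded function $g$ on $\mathbb K$ put

$$\Lambda(g):=\limsup_{t\to\infty}\ \sup_{a\in A'(x_t)}g(x_t,a).$$

This functional is monotone, subadditive and positively homogeneous.

**Lemma 5.4.** a) Almost surely, $\Lambda(g)=\limsup_tg(x_t,a_t)$ for all $g\in\overline{\mathcal G}$.

b) Fix a nonnegative $u\in\overline{\mathcal U}$. Almost surely, if $u(x_t)=0$ for all large $t$, then $\Lambda(Q_\rho u/W)=0$.

**Proof.** We use the conditional Borel–Cantelli lemma [7, Chapter 2]: almost surely, adapted events occur infinitely often exactly when their one-step conditional probabilities have an infinite sum.

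a) The inequality "$\ge$" holds because $a_t\in A'(x_t)$. If $B_n$ is visited infinitely often, then $\sum_tq_{n,t}=\infty$. In that case, almost surely, $K_n$ is visited infinitely often too. Apply this to $K_n=\{g>r\}$, with $g\in\mathcal G$ and rational $r<\Lambda(g)$, to obtain "$\le$" on $\mathcal G$. Both sides are continuous in the uniform norm, so equality extends to $\overline{\mathcal G}$.

b) On the stated event, $\sum_tQ_\rho1_{\{u>0\}}(x_t,a_t)<\infty$ almost surely. By Hölder's inequality,

$$Q_\rho u/W\le(1+b)^{1/p}\|u\|_W\,\big(Q_\rho1_{\{u>0\}}\big)^{1-1/p}.$$

Hence $(Q_\rho u/W)(x_t,a_t)\to0$. Since $Q_\rho u/W\in\overline{\mathcal G}$ by (4.1), part a) applies. □

The next lemma turns one-step accuracy along the trajectory into accuracy over the infinite horizon.

**Lemma 5.5.** Almost surely, $\Lambda(|\Phi_{J(m)}-\Phi_\rho|/W)\le1/(2m)$ for every $m$.

**Proof.** Put $W_j=W+b_j/\theta$. We work on an event of probability one on which Proposition 4.2 and Lemma 5.4(a) hold, and on which Lemma 5.4(b) holds for the countably many functions

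$$u_{j,r}:=(|V_j-V_\rho|-rW_j)^+\in\overline{\mathcal U},\qquad j\in\mathbb N,\ r\text{ rational}.$$

Let $j=J(m)$ and $\varepsilon=\varepsilon_{j,m}\le\theta$. By (4.1), (4.2) and Lemma 5.4(a), applied with both signs,

$$\Lambda(|Q_\rho u-Q_ju|/W)\le\varepsilon,\qquad u\in\{V_j,W\}.\tag{5.3}$$

Taking $u=W$ and using $Q_jW_j\le(1+\theta)W_j$, we get

$$\Lambda(\alpha Q_\rho W_j/W_j)\le\alpha(1+\theta+\varepsilon)\le\gamma.\tag{5.4}$$

Let $\lambda:=\limsup_t|V_j-V_\rho|(x_t)/W_j(x_t)$, which is finite. For rational $r>\lambda$ we have $u_{j,r}(x_t)=0$ eventually, and $|V_j-V_\rho|\le rW_j+u_{j,r}$ everywhere. Apply Lemma 5.4(b) and (5.4), and let $r\downarrow\lambda$. This yields

$$\Lambda(\alpha Q_\rho|V_j-V_\rho|/W_j)\le\gamma\lambda .$$

Together with (5.3), it shows that $\psi:=\alpha|Q_jV_j-Q_\rho V_\rho|$ satisfies $\Lambda(\psi/W_j)\le\varepsilon+\gamma\lambda$.

By (3.3), $|V_j-V_\rho|(x)\le\sup_{A'(x)}\psi(x,a)$. Hence $\lambda\le\varepsilon+\gamma\lambda$, so both $\lambda$ and $\Lambda(\psi/W_j)$ are at most $\varepsilon/(1-\gamma)$. Finally, $|\Phi_j-\Phi_\rho|\le\psi+|V_j-V_\rho|$ and $W_j\le(2b_j/\theta)W$. Therefore

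$$\Lambda(|\Phi_j-\Phi_\rho|/W)\le\frac{4b_j\varepsilon}{\theta(1-\gamma)}=\frac1{2m}.\qquad\square$$

**Proof of Theorem 5.3.** Fix $m$. By Proposition 4.2 and Lemma 5.5, almost surely, for all large $t$,

$$|\Phi_{J_t(i)}-\Phi_\rho|(x_t,a)\le W(x_t)/i,\qquad i\le m,\ a\in A'(x_t).\tag{5.5}$$

By (3.3), some $a\in A'(x_t)$ has $\Phi_\rho(x_t,a)\le1/m$. By (5.5) this action satisfies (5.1), so $m_t\ge m$ for large $t$. Now (5.1) and (5.5), with $i=m$, give

$$\Phi_\rho(x_t,a_t^\circ)\le3W(x_t)/m .$$

As $m$ is arbitrary, $\Phi_\rho(x_t,a_t^\circ)/W(x_t)\to0$ almost surely.

Denote the ratio in (5.2) by $\eta_t$. By Lemma 3.3(b) it is bounded by a constant, and

$$\eta_t\le\Phi_\rho(x_t,a_t^\circ)/W(x_t)+Cq_t .$$

This proves (5.2). Hölder's inequality, Lemma 3.3(a) and bounded convergence now give

$$E\Phi_\rho(x_t,a_t)=E[W(x_t)\eta_t]\le\big(EW^p(x_t)\big)^{1/p}\big(E\eta_t^{p/(p-1)}\big)^{1-1/p}\to0.\qquad\square$$

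**Remark 5.6.** Densities were used only to obtain separability and Lemma 3.3(c). That lemma remains true with $\sup_{\mathbb K}\|Q(\cdot|x,a)-Q'(\cdot|x,a)\|_{TV}$ in place of $\|\mu-\nu\|_1$. The same proof therefore covers any known family of Borel transition kernels that is separable in this metric and whose members each satisfy a drift inequality (3.1).

## 6. RATE OF CONVERGENCE

Fix a density $w$ on $\Re^k$ and an orthonormal basis $e_1,e_2,\ldots$ of the real space $H=L_2(w(s)\,ds)$. We identify a density $\mu=\tilde\mu w$, where $\tilde\mu\in H$, with $\tilde\mu$. Then $\langle\mu,g\rangle=\int g\mu\,ds$, and the norm of $H$ dominates the $L_1$ norm.

**Assumption 6.1.** The constants $p,\beta,b$ and $\sigma,L>0$ are known. The density $\rho$ belongs to the class $\mathcal D$ of all $\mu\in D(p,\beta,b)\cap H$ such that

$$\sum_{i\ge d}\langle\mu,e_i\rangle^2\le L^2d^{-2\sigma},\qquad d\in\mathbb N.\tag{6.1}$$

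**Remark 6.2.** In the *trigonometric case*, $w$ is uniform on $[0,1]^k$ and $(e_i)$ is the trigonometric basis ordered by degree. By Jackson's approximation theorem, (6.1) then holds for densities bounded in the periodic Hölder norm of order $k\sigma$, with $L$ determined by that bound, $k$ and $\sigma$.

Recall the exponent $\kappa$ from (1.2), and put

$$\mathcal R_T(\pi,x):=\sup_{\rho\in\mathcal D}\frac1T\sum_{t<T}E_x^\pi\Phi_\rho(x_t,a_t).$$

**Theorem 6.3.** a) Under Assumptions 3.1(a) and 6.1, there is a policy $\bar\pi$ such that, for all $T\ge1$ and $x\in X$,

$$\mathcal R_T(\bar\pi,x)\le C\,W^p(x)\,T^{-\kappa}\qquad\text{if }p\ne2+2/\sigma .$$

If $p=2+2/\sigma$, the bound holds with an additional factor $\log(2T)$. The constant depends only on $\alpha,p,\beta,b,\sigma,L$.

b) Consider the trigonometric case with $b\ge2$ and $L\ge L_0(\sigma,k)$. There is $C'=C'(\alpha,p,\sigma,k)>0$ with the following property. For every $T$ there is a model satisfying Assumption 3.1(a), with two states, finitely many actions and $W(x_0)=1$, in which $\mathcal R_T(\pi,x_0)\ge C'T^{-\kappa}$ for every policy $\pi$.

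The construction for part a) uses cost-biased estimation [10, 11], weighted regression on value functions [1, 23], and re-estimation at geometric times [22]. To deal with unbounded costs, we cut the value functions into dyadic layers and fit each layer at its own resolution.

**The policy for a given horizon $T$.** For $\mu\in\mathcal D$ and $l\ge0$ let

$$V_\mu^l:=\min\{1,\,2^{-l}(V_\mu+1-2^l)^+\},\qquad v_l:=2^{-lp}.$$

Since $V_\mu^l>0$ implies $2^l\le CW$, we have

$$V_\mu=\sum_{l\ge0}2^lV_\mu^l,\qquad Q_\rho V_\mu^l\le Cv_lW^p.\tag{6.2}$$

Let $\ell$ be the largest $l$ with $v_l\ge T^{-\sigma/(\sigma+2)}$. For $l\le\ell$ put

$$d_l:=(T/v_l)^{1/(2\sigma+2)}\ge1,\qquad\lambda_l:=(Tv_l)^{-1/2}\le1,$$

and define an operator on $H$ by

$$\Gamma_0^le_i:=\frac T{d_l}\min\{1,i/d_l\}^{2\sigma+1}e_i .$$

Let $\chi_t:=1_{\{U_t>\alpha\}}$, $\chi_{-1}:=1$ and $Y_t:=W^p(x_t)$. Given the density $\rho_t\in\mathcal D$ in use at time $t$, set

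$$\phi_t^l:=\chi_tY_t^{-1/2}\,V_{\rho_t}^l[F(x_t,a_t,\cdot)]\in H,\qquad y_t^l:=\chi_tY_t^{-1/2}\,V_{\rho_t}^l(x_{t+1}),$$

$$\Gamma_{t+1}^l:=\Gamma_t^l+\phi_t^l\otimes\phi_t^l,\qquad\hat\rho_t^{\,l}:=(\Gamma_t^l)^{-1}\sum_{\tau<t}y_\tau^l\phi_\tau^l .$$

With $\|g\|_\Gamma^2=\langle g,\Gamma g\rangle$, define the penalty

$$P_t(\mu):=\sum_{l\le\ell}2^l\lambda_l\,\|\mu-\hat\rho_t^{\,l}\|^2_{\Gamma_t^l}.$$

Fix a sequence in $\mathcal D$ that is dense in the norm of $H$.

- If $\chi_{t-1}=0$, keep $\rho_t=\rho_{t-1}$.
- If $\chi_{t-1}=1$, let $\rho_t$ be the first member of the sequence that minimizes $V_\mu(x_t)+Y_tP_t(\mu)$ to within $1/T$.

By Lemma 3.3(c), the infimum over the sequence equals the infimum over $\mathcal D$. The action $a_t$ is given by a selector, fixed in advance for each member of the sequence, with $\Phi_{\rho_t}(x_t,a_t)\le1/T$.

Put $\omega_t^l:=\langle\phi_t^l,(\Gamma_{t+1}^l)^{-1}\phi_t^l\rangle$. Lemma B of the Appendix shows that

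$$\sum_{t<T}\omega_t^l\le Cd_l,\qquad\sum_{t<T}E\big[Y_t\|\rho-\hat\rho_t^{\,l}\|^2_{\Gamma_t^l}\big]\le CY_0Tv_ld_l.\tag{6.3}$$

**Proof of Theorem 6.3.** a) Sums over $t$ run over $0\le t<T$. Define

$$\Delta_t:=(V_\rho-V_{\rho_t})(x_t),\qquad\mathcal E_t:=(Q_\rho-Q_{\rho_t})V_{\rho_t}(x_t,a_t),$$

$$R_t:=\sum_{l\le\ell}2^l\lambda_l\|\rho-\rho_t\|^2_{\Gamma_t^l}.$$

The variables $R_t$ are bounded. Subtracting $\Phi_{\rho_t}$ from $\Phi_\rho$ gives

$$\Phi_\rho(x_t,a_t)\le T^{-1}+\alpha Q_\rho(V_\rho-V_{\rho_t})(x_t,a_t)-\Delta_t+\alpha\mathcal E_t .$$

The coin $\chi_t$ is independent of $(\rho_t,R_t,x_t,a_t,x_{t+1})$ and vanishes with probability $\alpha$. So the second term on the right has expectation $E[(1-\chi_t)\Delta_{t+1}]$. Summing, and using $\Delta_T\le CW(x_T)$, we obtain

$$\sum_tE\Phi_\rho(x_t,a_t)\le CY_0-\sum_tE[\chi_{t-1}\Delta_t]+\alpha\sum_tE\mathcal E_t.\tag{6.4}$$

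*The selection term.* Put $\Sigma:=\sum_{l\le\ell}2^ld_l/\lambda_l$. If $\chi_{t-1}=1$, the choice of $\rho_t$ and the inequality $R_t\le2P_t(\rho_t)+2P_t(\rho)$ give

$$-\Delta_t\le T^{-1}+2Y_tP_t(\rho)-\tfrac12Y_tR_t .$$

Since $\lambda_lTv_l=1/\lambda_l$, it follows from (6.3) that

$$-\sum_tE[\chi_{t-1}\Delta_t]\le1+CY_0\Sigma-\tfrac12\sum_tE[\chi_{t-1}Y_tR_t].\tag{6.5}$$

If $\chi_t=0$, then $R_{t+1}=R_t$. With $\overline Y_t=Y_t+b/\theta$, Lemma 3.3(b) therefore gives

$$E[(1-\chi_t)\overline Y_{t+1}R_{t+1}]\le\gamma E[\overline Y_tR_t].$$

Summation yields

$$\sum_tE[Y_tR_t]\le C_1\sum_tE[\chi_{t-1}Y_tR_t],\qquad C_1:=\frac{1+b/\theta}{1-\gamma}.\tag{6.6}$$

*The prediction term.* We have $(1-\alpha)E\mathcal E_t=E[\chi_t\mathcal E_t]$. Expand $\mathcal E_t$ by (6.2). The layers $l>\ell$ contribute at most

$$CY_t\sum_{l>\ell}2^lv_l\le CY_tT^{-\kappa_2}.$$

For $l\le\ell$, consider

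$$I_t^l:=\chi_t(Q_\rho-Q_{\rho_t})V^l_{\rho_t}(x_t,a_t)=Y_t^{1/2}\langle\rho-\rho_t,\phi_t^l\rangle .$$

If $\omega_t^l>1/2$, then $I_t^l\le1\le2\omega_t^l$. Otherwise

$$\langle\phi_t^l,(\Gamma_t^l)^{-1}\phi_t^l\rangle=\frac{\omega_t^l}{1-\omega_t^l}\le2\omega_t^l,$$

and we apply the Cauchy–Schwarz inequality. In both cases, with $\delta=(1-\alpha)/C_1$,

$$I_t^l\le\frac{\delta\lambda_l}2Y_t\|\rho-\rho_t\|^2_{\Gamma_t^l}+\Big(2+\frac1{\delta\lambda_l}\Big)\omega_t^l .$$

Multiply by $2^l$, sum, and use (6.3) and Lemma 3.3(a). This gives

$$\alpha\sum_tE\mathcal E_t\le\frac1{2C_1}\sum_tE[Y_tR_t]+C\Sigma+CY_0T^{1-\kappa_2}.\tag{6.7}$$

*Conclusion.* By (6.6), the first term on the right of (6.7) is absorbed by the negative term of (6.5). Thus (6.4) becomes

$$\sum_tE\Phi_\rho(x_t,a_t)\le CY_0(\Sigma+T^{1-\kappa_2}),\qquad\text{where }\ \Sigma=T^{1-\kappa_1}\sum_{l\le\ell}2^{l(1-p\kappa_1)}.$$

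Since $2^\ell\le T^{\sigma/(p(\sigma+2))}$,

$$\Sigma\le\begin{cases}CT^{1-\kappa_1},&p>2+2/\sigma,\\ CT^{1-\kappa_1}\log(2T),&p=2+2/\sigma,\\ CT^{1-\kappa_2},&p<2+2/\sigma.\end{cases}$$

This proves the bound for a given horizon. Let $\bar\pi$ restart the construction on consecutive blocks of lengths $1,2,4,\ldots$. Condition on the start of each block, apply Lemma 3.3(a), and sum over the blocks meeting $[0,T)$. Since $\Phi_\rho\ge0$, part a) follows.

b) We use Assouad's method [20, Chapter 2]. Hypercube arguments for finite-dimensional models appear in [21, 23].

Let $h=1/(4n)$ with $n\in\mathbb N$, and put $d=h^{-k}/4$ and $\epsilon=h^{k\sigma}/4$. Let $v\in[\epsilon,1/4]$. Partition the unit cube into $S_0=\{s_1<1/4\}$, $S_1=\{1/4\le s_1<1/2\}$, and $2d$ cubes $I_{i,\pm1}$, $i\le d$, of side $h$.

Fix smooth densities $\psi_0,\psi_1$ supported in the interiors of $S_0,S_1$. Let $\psi_{i,\pm1}$ be the densities on $I_{i,\pm1}$ obtained by rescaling one smooth density supported in $(0,1)^k$. For $z\in\{-1,1\}^d$ define

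$$\rho_z:=(1-v-\epsilon)\psi_0+v\psi_1+\frac\epsilon d\sum_{i\le d}\psi_{i,z_i}.$$

The small bumps have width $h$ and height proportional to $h^{k\sigma}$. Hence the Hölder norms of order $k\sigma$ are bounded uniformly in $n,v,z$, and (6.1) holds with some $L_0(\sigma,k)$.

Take $X=\{0,1\}$, $x_0=0$ and $A(x)=\{-1,1\}^d$. Let

$$W(0)=1,\qquad W(1)=(2v)^{-1/p},\qquad c(x,a)=xW(x).$$

Let $F(x,a,s)=1$ exactly when $s\in S_1\cup\bigcup_iI_{i,-a_i}$. Write $H(a,z)$ for the Hamming distance. Under $\rho_z$ the next state is $1$ with probability

$$v+\epsilon H(a,z)/d\in[v,2v].$$

Thus $Q_{\rho_z}W^p\le2$ and $\rho_z\in\mathcal D$. The transitions do not depend on $x$, so

$$\Phi_{\rho_z}(x,a)=\alpha W(1)\,\epsilon H(a,z)/d .$$

The Kullback–Leibler divergence between Bernoulli laws with parameters $r,r'$ is at most $(r-r')^2/(r'(1-r'))$. If $z$ and $z'$ differ in one coordinate, the chain rule therefore bounds the divergence between the laws of the first $T$ steps by $2T\epsilon^2/(d^2v)$.

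Suppose that $4T\epsilon^2\le d^2v$. By Pinsker's inequality, the two laws are within total variation distance $1/2$. So the two probabilities that $a_t$ is wrong in that coordinate sum to at least $1/2$. Averaging over $z$ gives

$$2^{-d}\sum_zE_{\rho_z}\Phi_{\rho_z}(x_t,a_t)\ge\tfrac14\alpha\,\epsilon\,(2v)^{-1/p},\qquad t<T.$$

For each of the choices $v=1/4$ and $v=\epsilon$, take the least $n$ with $4T\epsilon^2\le d^2v$. The first gives $\epsilon\asymp T^{-\kappa_1}$. The second gives $\epsilon^{1-1/p}\asymp T^{-\kappa_2}$. The larger of the two bounds proves b). □

**Remark 6.4.** Time averaging cannot be removed from a bound that is uniform over models. Precede the model of part b) for $T=1$ by $t$ deterministic, cost-free steps. Under every policy, the worst expected discrepancy at time $t$ is then at least $C'$.

## 7. EXAMPLES

**Example 7.1 (a queue observed through waiting times).** The example of [6] is

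$$x_{t+1}=(x_t+a_t-\xi_t)^+,$$

with service times in a compact set $A\subset(0,\bar a]$ and interarrival times $\xi_t\ge0$. Let $c\le W(x):=Me^{\lambda x}$, where $M\ge1$ and $\lambda>0$. Put

$$\Psi(r)=e^{r\bar a}\int_0^\infty e^{-rs}\rho(s)\,ds .$$

If $\Psi(\lambda)<1$, then $\Psi(p\lambda)<1$ for some $p>1$, and $Q_\rho W^p\le\Psi(p\lambda)W^p+M^p$. Hence the single policy $\pi^*$ is asymptotically discount optimal for every density with $\Psi(\lambda)<1$. It uses only waiting and service times, which do not reveal $\xi_t$ when the server becomes idle.

**Example 7.2 (randomization is necessary).** This example is in the spirit of the negative results of [13]. Let $X=A=\{0,1\}$, $W\equiv2$, and

$$x_{t+1}=a_t1_{\{\xi_t>0\}},\qquad c(x,a)=x+\alpha(1-a)/2 .$$

Take smooth, compactly supported densities $\rho$ and $\rho'$ that give $(0,\infty)$ the masses $1$ and $1/4$. Then $\Phi_\rho(x,1)=\alpha/2$ and $\Phi_{\rho'}(x,0)=\alpha/4$.

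Under $\rho$, a deterministic policy produces a deterministic trajectory. If the policy is asymptotically discount optimal for $\rho$, it uses action $1$ only a finite number $N$ of times. Under $\rho'$, the same infinite trajectory has probability $4^{-N}$. Consequently

$$\liminf_tE\Phi_{\rho'}(x_t,a_t)\ge4^{-N}\alpha/4>0 .$$

So no deterministic policy serves both densities, even though all hypotheses of [6] other than observability hold.

**Example 7.3 (arbitrary laws cannot be allowed).** Let $X=\{0,1\}$, $A=[0,1]$, $c(x,a)=x$, $x_0=1$ and $x_{t+1}=1_{\{\xi_t\ne a_t\}}$. Suppose that $\xi_t\equiv z$ for an unknown $z\in[0,1]$.

Feed any policy the states $1,1,\ldots$. The laws of its actions have only countably many atoms in total. If $z$ is none of them, then almost surely the policy never chooses $z$, and the discrepancy equals $\alpha$ at every step.

## 8. CONCLUDING REMARKS

For a known model whose disturbances have a density, the cost bound and the drift inequality suffice for discounted adaptive control from states alone. Both of our policies require discounted problems to be solved for many candidate densities, and we make no claim of computational efficiency. We have not determined the exact logarithmic factor at $p=2+2/\sigma$, or the rates attainable when $\sigma$ is unknown.

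## APPENDIX

**Lemma A.** Let $1<p\le2$. Let $\iota_t\in\{0,1\}$ be $\mathcal F_t$-measurable, and let $\zeta_t$ be $\mathcal F_{t+1}$-measurable with $E[\zeta_t|\mathcal F_t]=0$ and $E[|\zeta_t|^p|\mathcal F_t]\le B$. Put $N(t)=\sum_{\tau<t}\iota_\tau$ and $M_t=\sum_{\tau<t}\iota_\tau\zeta_\tau$. Then, for $\varepsilon,R>0$,

$$P\big[\,|M_t|>\varepsilon(N(t)+R)\text{ for some }t\,\big]\le C_pB\varepsilon^{-p}R^{1-p}.$$

In particular, $M_t/N(t)\to0$ almost surely on $\{N(t)\to\infty\}$.

**Proof.** The sums

$$L_t=\sum_{\tau<t}\frac{\iota_\tau\zeta_\tau}{N(\tau+1)+R}$$

form a martingale. The inequalities of Doob and Burkholder [7, Chapter 2], together with $p\le2$, give

$$E\sup_t|L_t|^p\le C_p\sum_tE|L_{t+1}-L_t|^p\le C_pB\sum_{i\ge1}(i+R)^{-p}\le\frac{C_pB}{p-1}R^{1-p}.$$

Summation by parts gives $|M_t|\le2(N(t)+R)\sup_\tau|L_\tau|$, and Markov's inequality proves the bound. For the last assertion, let $R\to\infty$ for each rational $\varepsilon>0$. □

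**Lemma B.** Under Assumptions 3.1(a) and 6.1, inequalities (6.3) hold for each $l\le\ell$.

**Proof.** We omit the index $l$. The determinant argument and the recursion (A.1) are standard in stochastic regression [12].

Put $\tau_i=\min\{1,i/d\}^{2\sigma+1}$ and $n_i=\sum_{t<T}\langle\phi_t,e_i\rangle^2$. Since $\|\phi_t\|\le1$, we have $\sum_in_i\le T$. With $z_t=\langle\phi_t,\Gamma_t^{-1}\phi_t\rangle$,

$$\omega_t=\frac{z_t}{1+z_t}\le\log(1+z_t).$$

The operator $G=\Gamma_0^{-1/2}(\Gamma_T-\Gamma_0)\Gamma_0^{-1/2}$ is positive and of finite rank, and $\prod_{t<T}(1+z_t)=\det(I+G)$. Hadamard's inequality therefore gives

$$\sum_{t<T}\omega_t\le\sum_i\log\Big(1+\frac{n_id}{T\tau_i}\Big)\le\sum_i\frac{n_id}T+(2\sigma+1)\sum_{i\le d}\log\frac di\le(2\sigma+2)d .$$

This is the first inequality.

Next let $\eta_t=y_t-\langle\rho,\phi_t\rangle$. By the definitions and (6.2),

$$E[\eta_t|\mathcal F_t]=0,\qquad E[\eta_t^2|\mathcal F_t]\le Cv,\qquad\eta_t^2\le1/Y_t .$$

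Let $Z_t=\|\hat\rho_t-\rho\|^2_{\Gamma_t}$. Applying (6.1) on dyadic blocks of indices, we find

$$Z_0\le\frac{TL^2}d\sum_{n\ge0}\min\{1,2^{n+1}/d\}^{2\sigma+1}2^{-2\sigma n}\le CTd^{-1-2\sigma}=Cvd .$$

The vectors $g_t=\Gamma_t(\hat\rho_t-\rho)$ satisfy $g_{t+1}=g_t+\eta_t\phi_t$. Since $\Gamma_{t+1}^{-1}\le\Gamma_t^{-1}$,

$$Z_{t+1}=\|g_t+\eta_t\phi_t\|^2_{\Gamma_{t+1}^{-1}},\qquad\|g_t\|^2_{\Gamma_{t+1}^{-1}}\le Z_t.\tag{A.1}$$

The operator $\Gamma_{t+1}$ is $\mathcal F_t$-measurable. Hence $E[Z_{t+1}|\mathcal F_t]\le Z_t+Cv\omega_t$, and so $EZ_t\le Cvd$ for $t\le T$.

Finally, choose $\delta>0$ with $\beta':=(1+\delta)\beta<1$. From (A.1),

$$Z_{t+1}\le(1+\delta)Z_t+(1+1/\delta)\,\omega_t/Y_t .$$

The right side is $\mathcal F_t$-measurable. Multiplying by $Y_{t+1}$ and applying (3.1), we obtain

$$E[Y_{t+1}Z_{t+1}]\le\beta'E[Y_tZ_t]+C\,EZ_t+C\,E\omega_t .$$

Summation gives

$$(1-\beta')\sum_{t<T}E[Y_tZ_t]\le Y_0Z_0+CTvd+Cd .$$

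Since $Tv\ge1$, the second inequality follows. □
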